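# A Short Proof of a Corrected PAC Bound for Partial Collective Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Li, Deng and Huan stated a PAC bound for partial collective matrix factorization, together with the parameters that minimize it. We show that both assertions are false as stated, so their theorem has no proof at full strength. We then prove a corrected theorem by a short union bound. When the two matrices are sampled at the same rate, the original bound needs one additional term, which counts the loadings. This term can be dropped for sufficiently tall matrices with private factors, or when the loadings are fixed before sampling. In general it is necessary. The original parameters are optimal among factorizations of exact rank, provided both ranks are at most three eighths of the number of rows.

## Introduction

Collective matrix factorization (CMF) (Singh and Gordon 2008) explains several matrices with common rows by a single factor, writing $X_t=DA_t$. Klami, Bouchard, and Tripathi (2014) allowed some columns of the factor to be private to a matrix. Lan et al. (2016) formalized this as partial CMF (pCMF),
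$$X_t=\bar DP_t+\tilde D_tQ_t,\qquad t=1,2. \tag{1}$$
Their main theorem bounds the recovery error of all factors that fit a random sample of entries. The bound does not involve the number of columns of either matrix.

The closest earlier analysis is that of Srebro, Alon, and Jaakkola (2004). They count the sign patterns of low-rank matrices, and their bound depends on both dimensions. Gunasekar et al. (2015) and Alaya and Klopp (2019) analyze convex estimators for collective completion, and Lan, Wang, and Huan (2016) prove minimax lower bounds for CMF. We know of no other proof of the pCMF theorem, and of no earlier correction.

In this paper we disprove that theorem and prove a corrected version. The original argument counts the factors but treats the loading as fixed, although the loading that fits a sample depends on the sample. It also treats two samples of different densities as one uniform sample. We give a counterexample for each step.

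Technically, our proof is the classical Occam argument (Blumer et al. 1987), applied to subspaces as Lan et al. proposed. They split the data into three latent matrices, in a way that depends on the sample, and then transfer consistency and error between the two problems. We apply the union bound to the given matrices, which makes those steps unnecessary. We use none of their lemmas.

Section two fixes the notation, and section three states and proves the corrected theorem. Section four gives the counterexamples, and section five concludes.

## Preliminaries

Matrices are over the finite field $\mathbb F_d$ unless stated otherwise. Real arithmetic is treated in Remark 6. Logarithms are natural, $0<\delta<1$, and $t\in\{1,2\}$.

Fix $X_t\in\mathbb F_d^{n\times p_t}$ with column space $V_t$ and rank $r_t$. Put
$$r_+=\operatorname{rank}[X_1,X_2],\qquad s=\dim(V_1\cap V_2)=r_1+r_2-r_+ .$$
The number of $k$-dimensional subspaces of $\mathbb F_d^n$ is
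$$\binom nk_d=\prod_{j=1}^k\frac{d^{\,n-j+1}-1}{d^{\,j}-1}, \tag{2}$$
and we write $g(k)$ for its logarithm. We have $k(n-k)\log d\le g(k)\le kn\log d$. The lower bound counts the row spaces of the matrices $[I_k,A]$, and the upper bound counts all $k\times n$ matrices.

**Definition 1.** A *bag* with parameters $(c,k_1,k_2)$ is a triple $\hat\Theta=(\bar D,\tilde D_1,\tilde D_2)$ of matrices with $n$ rows and $c,k_1,k_2$ columns, each of full column rank. We denote their column spaces by $C,K_1,K_2$. The parameters are *admitted* if (1) holds for some such bag and some *loadings* $P_t,Q_t$. Equivalently, some such bag has $V_t\subseteq C+K_t$ for both $t$.

### Notions related to learning

The sample $\upsilon_t$ is a uniformly random set of $m_t\ge1$ positions of $X_t$, and the two samples are independent. Put
$$m_+=m_1+m_2,\qquad w_t=\frac{p_t}{p_1+p_2},\qquad M=\min_t\frac{m_t}{w_t}.$$
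We say the *rates are equal* if $m_1/p_1=m_2/p_2$, as in the simulation of Lan et al. In that case $m_t/w_t=M=m_+$.

A subspace $W\subseteq\mathbb F_d^n$ is *consistent on* $\upsilon_t$ if some matrix with columns in $W$ agrees with $X_t$ on $\upsilon_t$. Its error is
$$er_t(W)=\min\{\|X_t-Y\|_0:\ \text{the columns of }Y\text{ lie in }W\}\,/\,(np_t),$$
where $\|\cdot\|_0$ counts nonzero entries. A bag is *consistent* if $C+K_t$ is consistent on $\upsilon_t$ for both $t$. Its *recovery error* is
$$er(\hat\Theta)=\sum_t w_t\,er_t(C+K_t).$$
These are definitions (8) and (9) of Lan et al., because $\bar DP_t+\tilde D_tQ_t$ ranges over all matrices with columns in $C+K_t$.

## Main Result

The bound proposed by Lan et al. is
$$U(c,k_1,k_2)=\frac{g(c)}{m_+}+\sum_t\frac{g(k_t)}{m_t}+\Big(\frac1{m_+}+\frac1{m_1}+\frac1{m_2}\Big)\log\frac3\delta .$$

**Claim 2** (Lan et al. 2016, Theorem 4; disproved below). *With probability at least $1-\delta$, every consistent bag has $er(\hat\Theta)\le U(c,k_1,k_2)$. Among admitted parameters with $c,k_1,k_2\le n/2$, the triple $(s,r_1-s,r_2-s)$ minimizes $U$.*

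We replace it with the following.

**Theorem 3.** *Fix $(c,k_1,k_2)$ and let $\ell_t=(c+k_t)\,p_t\log d$.*

*(a) With probability at least $1-\delta$, every consistent bag satisfies*
$$er(\hat\Theta)\le B:=\frac{g(c)+\log(3/\delta)}{M}+\sum_t\frac{w_t}{m_t}\big(g(k_t)+\ell_t\big).$$

*(b) If the rates are equal, then $B\le U+(\ell_1+\ell_2)/m_+$. If moreover*
$$\sum_t(c+k_t)p_t\le\frac{p_2}{p_1}k_1(n-k_1)+\frac{p_1}{p_2}k_2(n-k_2), \tag{3}$$
*then $B\le U$.*

*(c) If $r_1,r_2\le3n/8$, then $(s,r_1-s,r_2-s)$ is the unique minimizer of $U$ among admitted parameters with $c+k_t=r_t$ for both $t$.*

*(d) If $r_+\le n/2$, then $(r_+,0,0)$ is the unique minimizer of $U$ among all admitted parameters with $c,k_1,k_2\le n/2$.*

Part (a) keeps the main feature of Claim 2: the shared factor is charged only once, and at equal rates it is charged against the pooled sample. Part (b) gives a range in which the original bound holds unchanged. For $p_1=p_2=p$ and $k_1=k_2=k\ge1$, condition (3) reads $p\le k(n-k)/(c+k)$.

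The $\ell_t$ are constant over the triples in (c), so the same triple also minimizes the corrected bound $U+(\ell_1+\ell_2)/m_+$ there. Part (d) shows that, without the constraint $c+k_t=r_t$, the function $U$ favors ordinary CMF with a larger factor.

### Justification of Theorem 3

We first bound the probability that one subspace is consistent, then sum over subspaces, and finally compare parameters.

#### Bounding the error for one matrix

**Lemma 4.** *A fixed subspace $W$ of dimension at most $r$ is consistent on $\upsilon_t$ with probability at most $d^{\,rp_t}\exp(-m_t\,er_t(W))$.*

*Proof.* At most $d^{\,rp_t}$ matrices $Y$ have their columns in $W$. Each differs from $X_t$ in at least a fraction $\epsilon=er_t(W)$ of the positions. Fix $Y$ and draw the sample one position at a time. As long as no error of $Y$ has been drawn, the next position is an error with probability at least $\epsilon$. So $Y$ agrees with the sample with probability at most $(1-\epsilon)^{m_t}\le\exp(-m_t\epsilon)$. Sum over $Y$. ∎

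#### Bounding the error for two matrices

*Proof of (a).* Put $a=g(c)+\log(3/\delta)$ and
$$x_t=m_t\,er_t(C+K_t)-g(k_t)-\ell_t .$$
The number $x_t$ depends on $(C,K_t)$ but not on the sample. By Lemma 4, $C+K_t$ is consistent on $\upsilon_t$ with probability at most $\exp(-x_t-g(k_t))$.

Let $T$ be one of the three nonempty subsets of $\{1,2\}$. Consider a tuple $(C,(K_t)_{t\in T})$ with $\sum_{t\in T}x_t>a$. By independence, it is consistent for all $t\in T$ with probability at most $\exp(-a-\sum_{t\in T}g(k_t))$. There are at most $\exp(g(c)+\sum_{t\in T}g(k_t))$ such tuples. So the probability that one of them is consistent is at most $\exp(g(c)-a)=\delta/3$.

Hence, with probability at least $1-\delta$, every consistent bag has $x_1\le a$, $x_2\le a$ and $x_1+x_2\le a$. As $a>0$, this gives $\sum_t\max(x_t,0)\le a$. Since $w_t/m_t\le1/M$,
$$er(\hat\Theta)=\sum_t\frac{w_t}{m_t}\big(x_t+g(k_t)+\ell_t\big)\le\frac aM+\sum_t\frac{w_t}{m_t}\big(g(k_t)+\ell_t\big)=B.\qquad∎$$

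*Proof of (b).* At equal rates we have $w_t/m_t=1/M=1/m_+$, $m_+/m_1=1+p_2/p_1$ and $m_+/m_2=1+p_1/p_2$. Therefore
$$m_+(U-B)\ge\frac{p_2}{p_1}g(k_1)+\frac{p_1}{p_2}g(k_2)-\ell_1-\ell_2 .$$
Both assertions follow from $g(k)\ge k(n-k)\log d\ge0$. ∎

The next two remarks cover other readings of the original setting. Theorem 3 does not depend on them.

**Remark 5** (fixed loadings, dependent samples). Suppose that for each pair $(C,K_t)$, one reconstruction with columns in $C+K_t$ is chosen before sampling, and that consistency refers to this reconstruction. Lemma 4 then holds without the factor $d^{\,rp_t}$. So (a) holds with $\ell_t=0$, and at equal rates $er(\hat\Theta)\le U$ for all dimensions.

If the two samples are dependent, the cases $|T|=1$ still give $x_1,x_2\le a$. So (a) holds with $2/M$ in place of $1/M$.

**Remark 6** (real loadings). Lan et al. count factors over $\mathbb F_d$ but write the loadings as real matrices. To cover this, work over any field, and let the spans of $k$-column factors come from a fixed family of at most $\exp g(k)$ subspaces. Then with probability at least $1-\delta$, every consistent bag has $er(\hat\Theta)\le2B$, where now $\ell_t=(c+k_t)p_t\log2$.

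We use the dimension argument familiar from the mistake-bound model of Littlestone (1988). In the setting of Lemma 4, let $H_j$ be the affine space of matrices with columns in $W$ that match the first $j$ draws. Put $Z_j=2^{\dim H_j}$, or $Z_j=0$ if $H_j$ is empty. Given the first $j$ draws with $H_j$ nonempty, pick $Y\in H_j$. None of its errors has been drawn, so the next draw hits one with probability at least $\epsilon$. In that case $Y\notin H_{j+1}$, so $Z_{j+1}\le Z_j/2$. In every case $Z_{j+1}\le Z_j$. Therefore
$$\Pr(W\text{ is consistent})\le\mathbb E Z_{m_t}\le2^{rp_t}(1-\epsilon/2)^{m_t}\le2^{rp_t}\exp(-m_t\epsilon/2).$$
The proof of (a) now applies with $er_t/2$ in place of $er_t$.

#### Identifying the optimal parameters

Put $\Delta(j)=g(j)-g(j-1)$. By (2),
$$(n-2j+1)\log d\le\Delta(j)<n\log d\qquad(1\le j\le n/2). \tag{4}$$
In particular, $g$ is strictly increasing on the integers in $[0,n/2]$.

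*Proof of (c).* If $V_t\subseteq C+K_t$ and $c+k_t=r_t$, then $V_t=C+K_t$. So $C\subseteq V_1\cap V_2$ and $c\le s$. Conversely, every $c\le s$ occurs: take $C\subseteq V_1\cap V_2$ and a complement $K_t$ of $C$ in $V_t$. (This reproves Corollary 11 of Lan et al.)

For $c<s$, (4) gives $\Delta(r_t-c)>(n/4)\log d$. So raising $c$ by one and lowering each $k_t$ by one changes $U$ by
$$\frac{\Delta(c+1)}{m_+}-\sum_t\frac{\Delta(r_t-c)}{m_t}<\Big(\frac1{m_+}-\frac1{4m_1}-\frac1{4m_2}\Big)n\log d\le0 .$$
The minimum is therefore attained only at $c=s$. ∎

*Proof of (d).* The triple $(r_+,0,0)$ is admitted, with $C=V_1+V_2$. Any admitted triple has $c+k_1+k_2\ge r_+$, so we can choose nonnegative integers $c'\le c$ and $k_t'\le k_t$ with sum $r_+$. Every $r_+$-dimensional subspace is a sum of subspaces of dimensions $c',k_1',k_2'$. Hence
$$g(r_+)\le g(c')+g(k_1')+g(k_2')\le g(c)+g(k_1)+g(k_2).$$
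Since $m_t<m_+$, this gives $U(r_+,0,0)<U(c,k_1,k_2)$ whenever some $k_t>0$. If $k_1=k_2=0$, then $c\ge r_+$, and the strict monotonicity of $g$ finishes the proof. ∎

## Counterexamples

### The cost of the loadings

Displays (15) and (16) of Lan et al. bound the probability of consistency for one loading per factor. Their definition of consistency, however, allows any loading.

**Proposition 7.** *Fix $d,n,\delta$ and any parameters with $1\le c+k_t<n$ for both $t$. The error bound of Claim 2 fails, at equal rates, for some pair of matrices admitting these parameters.*

*Proof.* Any nonzero vector lies in both $C+K_1$ and $C+K_2$ for some bag: put it in $C$ if $c\ge1$, and in both $K_t$ otherwise. Let $\hat\Theta$ be such a bag for the all-ones vector $\mathbf 1$. Choose a standard basis vector $u\notin C+K_1$, and let $X_1=X_2$ consist of $p$ copies of $u$. By the first sentence of the proof, these matrices admit the parameters. Every reconstruction of $X_1$ from $\hat\Theta$ has an error in each column, so $er(\hat\Theta)\ge1/(2n)$.

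Take $m_1=m_2=m$ and $p=m^3$. Two given draws from a matrix lie in the same column with probability $(n-1)/(np-1)\le1/p$. Let $E$ be the event that no column of either matrix is sampled twice. Then
$$\Pr(E)\ge1-2\binom m2\Big/p\ge1-\frac1m .$$
On $E$ the bag is consistent, since a multiple of $\mathbf 1$ fits any single entry. But $U=O(1/m)$. So the bound fails with probability tending to one as $m\to\infty$. ∎

The data and the fitted matrices here have entries in $\{0,1\}$, and the argument is the same over $\mathbb R$.

Restricting the claim to the output of a well-chosen learner does not save it. The next example adapts the one-coordinate construction of Gonen et al. (2016).

**Example 8.** Let $d$ be odd and $n$ even, and take the parameters $(1,0,0)$. Keep $m$, $p$ and $E$ as above. Let $u^+=\mathbf 1$, and let $u^-$ have half of its entries $1$ and half $-1$. Choose $u\in\{u^+,u^-\}$ uniformly, and let the columns of $X_1$ and $X_2$ be $\pm u$ with independent fair signs. Given $E$, the observed values are independent fair signs for either $u$. So, given $E$, the line $C$ returned by any learner is independent of $u$.

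Let $y$ span $C$, and let $\beta y$ and $\gamma y$ be nearest to $u^+$ and $u^-$ in Hamming distance. A row $i$ in which both are correct has $u_i^-=\gamma/\beta$, so there are at most $n/2$ such rows. One of the two distances is therefore at least $n/4$. By averaging, for some fixed pair of matrices the learner has error at least $1/4$ with probability at least $(1-1/m)/2$. For $\delta<1/2$ and large $m$, this violates the bound $U$.

The failure also occurs when the sample is larger than the number of columns. The next example uses polynomial codes (Reed and Solomon 1960).

**Example 9.** Let $2\le2r\le h\le n\le d$ and $p_1=p_2=p\ge r$. Suppose $m=rnp/(6h)$ is an integer, and take $m_1=m_2=m$. Choose distinct $\alpha_1,\dots,\alpha_h\in\mathbb F_d$ and put
$$v_j=(\alpha_1^j,\dots,\alpha_h^j,0,\dots,0)^\top\in\mathbb F_d^n .$$
Let the columns of $X_1=X_2$ be $v_r,\ v_r+v_1,\dots,v_r+v_{r-1}$, each occurring at least once. The rank is $r$, so Claim 2 recommends the parameters $(r,0,0)$. Take $C=\operatorname{span}(v_0,\dots,v_{r-1})$. A monic polynomial of degree $r$ has at most $r$ roots, so
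$$er(\hat\Theta)\ge\frac{h-r}{n}\ge\frac h{2n}=\frac{rp}{12m}.$$

By interpolation, the bag is consistent unless some column has $r+1$ sampled positions among its first $h$ rows. The probability of this is at most
$$2p\binom h{r+1}\Big(\frac m{np}\Big)^{r+1}\le2p\Big(\frac e6\Big)^{r+1}\le p\,2^{-r}.$$
On the other hand, $U\le\big(rn\log d+5\log(3/\delta)\big)/(2m)$.

For instance, take $d=241$, $n=h=240$, $r=20$, $p=30000$, $m=10^5$ and $\delta=0.05$. Then $U<0.14$, yet with probability above $0.97$ there is a consistent bag with error at least $11/12$.

More generally, fix $\delta$ and let $n\log d\ll p\ll2^r$. Then $U$ is negligible compared with $rp/m$, while the loading term of Remark 6 is $(2\log2)\,rp/m$. In this range that term is optimal up to an absolute constant.

### Unequal sampling rates

**Example 10.** Fix $d$ and $\delta$. Take $p_1=p_2=q$, $n=q^3$, $m_1=q^2$, $m_2=q^4$ and the parameters $(1,0,0)$. Let $X_1$ be the all-ones matrix and $X_2=0$. Let $\bar D$ be the indicator vector of the rows met by $\upsilon_1$. This bag is always consistent, with $P_1=\mathbf 1^\top$ and $P_2=0$, and its error is at least $(1-1/q)/2$. However,
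$$U+\sum_t\frac{w_t\ell_t}{m_t}=O(1/q).$$
So $M$ cannot be replaced by $m_+$ in Theorem 3(a), even with the loading term present.

### The choice of parameters

**Example 11.** Let $n\ge4$, and let $V_1,V_2$ be distinct lines. Claim 2 selects $(0,1,1)$, but Theorem 3(d) shows that $(2,0,0)$ gives a strictly smaller $U$.

Imposing $c+k_t=r_t$ is not enough without a further bound on the ranks. Take $d=2$, $n=6$, $r_1=r_2=3$, $s=1$ and $m_1=m_2=m$. Claim 2 selects $(1,2,2)$, whereas (2) gives
$$U(1,2,2)-U(0,3,3)=\frac1{2m}\Big(\log63-4\log\frac{15}7\Big)>0 .$$

## Conclusion

The pCMF theorem of Lan et al. is false in its stated generality. Once the loadings are counted and the lower sampling rate is used, a bound of the same form follows from one union bound over subspaces. Neither change can be omitted in general. At equal rates, the original bound holds under condition (3) or with fixed loadings. The original parameters are optimal among exact-rank factorizations when both ranks are at most $3n/8$.
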